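# Counterfactual Identification under Adversarial Training: Complete Graphical Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural causal model (NCM) that reproduces the data exactly answers every identifiable counterfactual query correctly. In high dimensions, an NCM is trained only until a discriminator cannot tell its samples from real ones. In this paper, we determine which queries are fixed by this weaker fit. First, for variables of unrestricted dimension, we give a polynomial-time graphical criterion that covers every causal diagram, every nested counterfactual distribution, and every collection of experiments. Second, we give a more permissive, linear-time criterion for the effect of a low-dimensional treatment. Both criteria are sound unconditionally and complete under the decisional Diffie–Hellman assumption. Both are strictly stronger than classical identifiability, and a back-door set does not suffice. Third, when a criterion holds, we show that polynomially many samples and a polynomial-size discriminator make every fitted NCM accurate.

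## 1 Introduction

Questions about what would have happened under another decision cannot be answered from data alone. Structural causal models give such questions a meaning, and a causal diagram records assumptions that may link them to data (Pearl, 2000). Symbolic algorithms establish this link by splitting a query along the c-components of the diagram (Tian & Pearl, 2002; Shpitser & Pearl, 2007; Correa et al., 2021).

The resulting formulas are hard to evaluate when variables are images or long records. Xia, Pan & Bareinboim (2022) proposed fitting a neural model with the structure of the diagram and putting the query to that model. They proved that the answer is correct if the query is identifiable and the fit is exact. To reach high dimensions, they trained the model as a generative adversarial network (the GAN-NCM), leaving error bounds open.

Adversarial training gives less than an exact fit. Even with unlimited data and perfect optimization, it certifies only that no discriminator of the chosen size separates the model from the data (Arora et al., 2017). The method therefore rests on the following question: *for which diagrams, datasets, and queries does fooling the discriminator force the right counterfactual?*

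Our contributions are:

1. We answer this question for nested counterfactuals and arbitrary experiments when no dimensions are restricted (Thm. 1). The role of c-components passes to larger sets that we call blocks.
2. We answer it for the effect of a low-dimensional treatment from observational data, with arbitrary covariates, mediators, and outcomes (Thm. 2). The only obstruction is a pattern that we call a handshake.
3. We turn both criteria into finite-sample guarantees for the GAN-NCM (Corol. 1).

Proofs are in Appendix A, earlier work is discussed in Appendix B, and limitations in Appendix C.

**Preliminaries.** A causal diagram $\mathcal G$ is a fixed acyclic graph on variables $\mathbf V$ with directed and bidirected edges. A $\mathcal G$-NCM has an independent exogenous variable for each maximal bidirected clique. Each variable is computed by a network from its endogenous and exogenous parents. Exogenous bits that only one network reads are its *private noise*, which we count as a separate exogenous parent.

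Two sets of variables *touch* if they share an exogenous parent, that is, if they intersect or are joined by a bidirected edge. We write $\mathcal G[\mathbf S]$ for an induced subgraph and $\mathcal G-\mathbf Z$ for $\mathcal G[\mathbf V\setminus\mathbf Z]$. The ancestors $An(\mathbf S)$ include $\mathbf S$.

All models and circuits are indexed by a size parameter $n$. *Efficient* means computed by randomized circuits of size polynomial in $n$. Up to polynomial factors, these are the same as threshold networks. *Negligible* means $n^{-\omega(1)}$. We write $S\approx S'$ if $\mathbb E\phi(S)-\mathbb E\phi(S')$ is negligible for every efficient Boolean test $\phi$. The same then holds for polynomially bounded tests. The relation $\approx$ is transitive and is preserved by efficient maps.

## 2 Neural Causal Models under Adversarial Training

We fix a set $\mathbf X\subseteq\mathbf V$ of treatments.

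**Definition 1 (Efficient Model).** An efficient model is a sequence of $\mathcal G$-NCMs in which each variable is a bit string of polynomial length, the exogenous variables are uniform bit strings, and the mechanisms are polynomial-size circuits. We also require *overlap*: for each $X\in\mathbf X$, with probability at least $1/\mathrm{poly}(n)$, the private noise of $X$ *resets* it to a fresh uniform string. ■

The data are specified by a collection $\mathbb Z$ of subsets of $\mathbf V$. For each $\mathbf Z\in\mathbb Z$, we observe $\mathbf V$ in the experiment that sets $\mathbf Z$ uniformly at random. The choice $\mathbf Z=\emptyset$ gives the observational distribution.

**Definition 2 (Counterfactual Query).** A *term* for a variable $V$ is either a *symbol*, which stands for an independent uniform value of $V$, or an expression $V[t_P:P\in Pa(V)]$, where each argument $t_P$ is a term for $P$. An expression is evaluated by applying the mechanism of $V$ to its arguments. All terms use the same exogenous variables. A *query* is a finite list of terms whose symbols belong to treatments. Its distribution is the joint law of those terms and their symbols. ■

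Every nested counterfactual can be written in this way. For instance, $Y_{x',W_x}$ in the mediation diagram is $Y[x',W[x]]$. For a treatment of fixed dimension, conditioning on the symbols recovers every choice of subscripts. For a high-dimensional treatment, the query concerns typical subscripts.

**Definition 3 (Adversarial Identification).** A query is *adversarially identifiable* from $\mathcal G$ and $\mathbb Z$ if the following holds for all efficient models $M_1,M_2$ with the same dimensions. If their data distributions satisfy $\approx$ for every $\mathbf Z\in\mathbb Z$, then so do their query distributions. ■

The discriminator in this definition may be larger than both models and may depend on all their weights. Our negative results use the following standard assumption.

**Assumption (DDH).** There are $n$-bit safe primes $p=2q+1$, with generators $g$ of the group of squares modulo $p$, such that $(g^\alpha,g^\beta,g^{\alpha\beta})\approx(g^\alpha,g^\beta,g^\gamma)$ for independent uniform $\alpha,\beta,\gamma$.

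Let $\mathrm{bit}(u)$ be the parity of $\min(u,p-u)$. It has negligible bias on a uniform group element.

**Example 1.** Consider the diagram $X\leftrightarrow Z_1\to Y\leftrightarrow Z_2\to X$ with the further edge $X\to Y$. The set $\{Z_1,Z_2\}$ satisfies the back-door criterion.

Let $X$ and $Z_1$ share $\alpha$, let $Y$ and $Z_2$ share $\beta$, and put $Z_1=g^\alpha$ and $Z_2=g^\beta$. The mechanisms of $X$ and $Y$ can both compute $K=\mathrm{bit}(g^{\alpha\beta})$. With independent $N,N'\sim\mathrm{Bernoulli}(1/4)$, set $X=K\oplus N$ and

$$M_1:\ Y=K,\qquad\qquad M_2:\ Y=X\oplus N'.$$

Under DDH, $K$ can be replaced by a fresh coin, after which the two observational distributions are equal. Yet the average treatment effect is $0$ in $M_1$ and $1/2$ in $M_2$. ■

The key $K$ is a function of the observed covariates, so the diagram does not count it as a hidden confounder. To an efficient observer, it acts as one. We next locate every place in a diagram where such a failure can occur.

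## 3 Adversarial Counterfactual Identification

The *query graph* $\mathcal T$ has one vertex for each distinct non-symbol subterm of the query. It has an edge $s\to t$ if $s$ is an argument of $t$. It has an edge $s\leftrightarrow t$ if the variables of $s$ and $t$ touch.

**Definition 4 (Routes, Blocks, Scopes).** A *route* is a path that follows directed edges forwards and bidirected edges in either direction. A *block* is a maximal set of vertices that all have routes to one another. The *scope* $\mathbf D$ of a block $\mathbf B$ of $\mathcal T$ is the set of vertices with a route to $\mathbf B$, including $\mathbf B$ itself.

The scope is *single-world* if each variable has at most one term among the members of $\mathbf D$ and their arguments. We then regard $\mathbf B$ and $\mathbf D$ as sets of variables, and write $\mathbf X_{\mathbf D}=Pa(\mathbf D)\setminus\mathbf D$ for the treatments that $\mathbf D$ reads as symbols. ■

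**Theorem 1 (Unrestricted Dimensions).** *Suppose that every block $\mathbf B$ of $\mathcal T$, with scope $\mathbf D$, satisfies:*

1. *$\mathbf D$ is single-world;*
2. *there is $\mathbf Z\in\mathbb Z$, disjoint from $\mathbf D$, such that $\mathbf B$ does not touch the ancestors of $\mathbf X_{\mathbf D}\setminus\mathbf Z$ in $\mathcal G-\mathbf Z$.*

*Then the query is adversarially identifiable. Otherwise, under DDH, there are two efficient models with indistinguishable data whose query distributions are separated by an efficient test with constant advantage. These models can be chosen so that every variable resets with constant probability.* ■

In words, each block must be learnable by regression on the rest of its scope in some available experiment. Different blocks may use different experiments. The test needs only strongly connected components and reachability, so it runs in polynomial time.

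Weighting by the propensity score does not appear in Thm. 1. It becomes available when the treatment has few values, provided that the score can be computed efficiently.

Let $\mathbf X=\{X\}$ and $\mathbf Y\subseteq\mathbf V\setminus\{X\}$. The query graph of $\mathbf Y_x$ is $\mathcal G[\mathbf T]$, where $\mathbf T$ is the set of ancestors of $\mathbf Y$ in $\mathcal G-\{X\}$. Put $\mathbf A=An(X)$. Let $\mathbf O$ be the set of vertices reachable from $X$ by a route in $\mathcal G[\mathbf A]$, including $X$.

**Definition 5 (Handshake).** A block $\mathbf B$ of $\mathcal G[\mathbf T]$ with scope $\mathbf D$ is a *handshake* if

- **(H1)** $\mathbf D$ contains a child of $X$;
- **(H2)** $\mathbf B$ touches $\mathbf A$;
- **(H3)** $\mathbf D$ touches $\mathbf O$. ■

**Theorem 2 (Low-Dimensional Treatment).** *Restrict Def. 3 to models in which $X$ has a fixed number $k\ge1$ of bits. If there is no handshake, then $\mathbf Y_x$ is adversarially identifiable from observational data.*

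*If there is a handshake, then under DDH there are two such models with indistinguishable observational distributions whose query distributions are separated by an efficient test with constant advantage. If $k=1$ and $\mathbf Y=\{Y\}$, they can be chosen with $Y$ binary and with average treatment effects that differ by a constant.* ■

Condition (H2) lets the treatment hear a public key of the block, and (H3) lets the block hear a public key of the treatment. Condition (H1) lets the block substitute the treatment for the shared key, as in Example 1.

A handshake can be found in linear time. One looks for a vertex of $\mathbf T$ that touches $\mathbf A$ and is reachable in $\mathcal G[\mathbf T]$ both from a child of $X$ and from a vertex touching $\mathbf O$.

The table compares the three notions of identifiability for $P(Y_x)$ from observational data.

| Diagram | Classical | Binary $X$ (Thm. 2) | Any $X$ (Thm. 1) |
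|---|---|---|---|
| No bidirected edges | yes | yes | yes |
| $Z\to X\to Y$, $Z\to Y$, $Z\leftrightarrow X$ | yes | yes | yes |
| $Z\to X\to Y$, $Z\to Y$, $Z\leftrightarrow Y$ | yes | yes | no |
| Example 1 | yes | no | no |

## 4 Adversarial Counterfactual Estimation

Let $d_s(P,P')$ be the largest advantage of a Boolean circuit of size at most $s$ in separating $P$ from $P'$. Call an NCM *$n$-bounded* if its total size, counting input and output bits, is at most $n$, and its treatments reset with probability at least $1/n$.

**Corollary 1 (Finite-Sample Guarantee).** *Suppose the criterion of Thm. 1 holds, or that of Thm. 2 holds and $X$ has $k$ bits. There is a constant $c$, depending only on the instance, with the following property.*

*Let $M^*$ be $n$-bounded, with $n\ge2$. Draw $O\big(n^{2c}(n^c\log n+\log(1/\delta))\big)$ samples from each data distribution. Call an $n$-bounded NCM of the same dimensions fitted if it is within $n^{-c}/2$ of every empirical distribution in $d_{n^c}$. With probability at least $1-\delta$, the model $M^*$ is fitted, and the query distribution of every fitted NCM is within $1/n$ of the true one in $d_n$.* ■

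The procedure NeuralID of Xia et al. (2022) minimizes and maximizes a query probability over fitted models and inspects the gap. For events of circuit size at most $n$, Corol. 1 bounds this gap by $2/n$.

If the relevant criterion fails and DDH holds, there are true models for which the gap stays constant. This happens with unlimited data and for every polynomial discriminator size. In the worst case, the adversarial version of NeuralID therefore tests the criteria of Sec. 3 rather than classical identifiability.

## 5 Conclusions

We characterized the counterfactual distributions that are determined by an adversarial fit when dimensions are unrestricted (Thm. 1). We did the same for the effect of a low-dimensional treatment (Thm. 2). Where the criteria hold, adversarial fitting is accurate with polynomial sample and discriminator sizes (Corol. 1). Where they fail, no polynomial increase in these sizes restores the guarantee, unless DDH is false. Both criteria can be checked on the diagram before training.

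## A Proofs

### A.1 Reduction to Blocks

In A.1–A.3, fix efficient models $M_1,M_2$ with indistinguishable data.

Let $\mathbf B$ be a block with scope $\mathbf D$. Let $I_i$ consist of the symbols read by $\mathbf D$ and the values of $\mathbf D\setminus\mathbf B$ in $M_i$. A term that shares an exogenous parent with $\mathbf B$ belongs to $\mathbf B$. No term of $\mathbf D\setminus\mathbf B$ has a subterm in $\mathbf B$, since it would then belong to $\mathbf B$.

The value of $\mathbf B$ is therefore $f_i(I_i)$, where $f_i$ is an efficient map whose coins are the exogenous parents of $\mathbf B$. These coins are independent of $I_i$. Call $\mathbf B$ *matched* if

$$(I_1,f_1(I_1))\approx(I_1,f_2(I_1)).$$

**Lemma 1.** *If every block is matched, the query distributions are indistinguishable.*

*Proof.* Order the blocks so that edges between blocks point forwards. Let $S_i$ consist of all symbols and the values in $M_i$ of the blocks before $\mathbf B$. Assume inductively that $S_1\approx S_2$. The list $S_i$ contains $I_i$ and is independent of the coins of $f_i$.

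Terms outside $\mathbf D$ share no exogenous parent with $\mathbf D$. Hence $S_1$ can be sampled efficiently from $I_1$, by drawing the remaining symbols and exogenous variables and running $M_1$. It follows that

$$(S_1,f_1(I_1))\approx(S_1,f_2(I_1))\approx(S_2,f_2(I_2)).$$

The first step uses that $\mathbf B$ is matched. The second uses $S_1\approx S_2$. This completes the induction. ∎

**Lemma 2.** *Let $f_1,f_2$ be efficient maps with fresh coins, and suppose $(J_1,f_1(J_1))\approx(J_2,f_2(J_2))$. Suppose also that $P(I=j)\le\mathrm{poly}(n)\,P(J_1=j)$ for all $j$. For an efficient test $\phi$, put*

$$\Delta(j)=\mathbb E\phi(j,f_1(j))-\mathbb E\phi(j,f_2(j)).$$

*Then $\mathbb E[\Delta(I)^2]$ is negligible. In particular, $(I,f_1(I))\approx(I,f_2(I))$.*

*Proof.* Since $J_1\approx J_2$, we have $(J_1,f_1(J_1))\approx(J_1,f_2(J_1))$. Consider the efficient test

$$(j,w)\mapsto\big[\phi(j,f_1(j))-\phi(j,f_2(j))\big]\,\phi(j,w),$$

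with fresh coins in every evaluation. Its advantage on this pair is exactly $\mathbb E[\Delta(J_1)^2]$, which is therefore negligible. Finally, $(\mathbb E\Delta(I))^2\le\mathbb E[\Delta(I)^2]\le\mathrm{poly}(n)\,\mathbb E[\Delta(J_1)^2]$. ∎

### A.2 Soundness in Theorem 1

Let $\mathbf B$ satisfy conditions 1 and 2 with experiment $\mathbf Z$. Let $J_i$ be the value of $(\mathbf X_{\mathbf D},\mathbf D\setminus\mathbf B)$ in that experiment under $M_i$.

The list $J_i$ is determined by the values assigned to $\mathbf Z$ and the exogenous parents of two sets: $\mathbf D\setminus\mathbf B$, and the ancestors of $\mathbf X_{\mathbf D}\setminus\mathbf Z$ in $\mathcal G-\mathbf Z$. The block touches neither set, and it is not intervened on. Its value in the experiment is thus $f_i(J_i)$ with independent coins. The data give $(J_1,f_1(J_1))\approx(J_2,f_2(J_2))$.

With probability at least $1/\mathrm{poly}(n)$, every variable of $\mathbf X_{\mathbf D}\setminus\mathbf Z$ resets. Given this event, $\mathbf X_{\mathbf D}$ is uniform and independent of the exogenous parents of $\mathbf D$. Since $\mathbf D\cap\mathbf Z=\emptyset$, the conditional law of $J_1$ is the law of $I_1$. Lemma 2 shows that $\mathbf B$ is matched, and Lemma 1 finishes the proof. ∎

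### A.3 Soundness in Theorem 2

All scopes in $\mathcal G[\mathbf T]$ are single-world. A block that violates (H1) has $\mathbf X_{\mathbf D}=\emptyset$. A block that violates (H2) does not touch $An(X)$. In both cases, A.2 with $\mathbf Z=\emptyset$ shows that the block is matched.

Suppose (H3) fails, and let $\mathbf A'=\mathbf A\setminus\mathbf O$. By the definition of $\mathbf O$, the set $\mathbf A'$ contains its own parents and does not touch $\mathbf O$. Running the mechanisms of $\mathbf O$ expresses $X$ as $h_i(\mathbf A')$ for an efficient map $h_i$. Since $\mathbf D$ does not touch $\mathbf O$ either, the coins of $h_i$ are independent of $(\mathbf A',\mathbf D_x)$.

Fix a value $x$, and put $e_i(a)=P(h_i(a)=x)$. Overlap gives $e_i\ge\varepsilon$ for some $\varepsilon\ge1/\mathrm{poly}(n)$. Apply Lemma 2 to the observed pair $(\mathbf A',X)$ and the test $\mathbb 1[X=x]$. It shows that $e_1(\mathbf A')-e_2(\mathbf A')$ has negligible mean square under either model.

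Let $w(a)$ be the number of independent runs of $h_1(a)$ up to the first output $x$, capped at $m=\lceil n/\varepsilon\rceil$. Then

$$e_1(a)\,\mathbb E w(a)=1-(1-e_1(a))^m\in[1-e^{-n},\,1].$$

For every efficient test $\phi$ and for $i=1,2$,

$$\mathbb E_i\big[\phi(\mathbf D)\,\mathbb 1[X=x]\,w(\mathbf A')\big]=\mathbb E_i\big[\phi(\mathbf D_x)\,e_i(\mathbf A')\,w(\mathbf A')\big]=\mathbb E_i\,\phi(\mathbf D_x)+\text{negligible}.$$

The left side is the mean of one efficient, polynomially bounded test of the observational data. Hence $\mathbf D_x$ is indistinguishable between the models for each of the $2^k$ values of $x$. This gives $(I_1,f_1(I_1))\approx(I_2,f_2(I_2))$. Lemma 2 with $J_i=I_i$ shows that the block is matched, and Lemma 1 applies. ∎

### A.4 Tools for Completeness

Assume DDH from here through A.6. We ignore exponentially small errors from sampling with fair bits.

A string of $2n$ bits represents its square modulo $p$. A group element is written as a uniformly chosen representative. Uniform elements and uniform strings are then interchangeable.

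We use bitwise ElGamal encryption. It decrypts without error and is semantically secure under DDH. Its public key is a uniform group element, so encryption under a uniform string is also secure. DDH implies one-way functions, so the following result applies.

**Fact 1 (Garbled Circuits; Yao, 1986; Lindell & Pinkas, 2009).** *Assume one-way functions secure against polynomial-size circuits. For every polynomial-size circuit $F$, one can efficiently sample a string $\widetilde F$ and labels $\ell_{j,0},\ell_{j,1}$ for each input position $j$, with the following properties for every input $y$. The tuple $(\widetilde F,(\ell_{j,y_j})_j)$ efficiently determines $F(y)$, except with negligible probability. It is also indistinguishable from the output of an efficient simulator that is given only $F$ and $F(y)$.* ■

**Chains.** Let $V_0,\dots,V_m$ be the variables along a route. Let $\ell_m$, the *payload*, be a string computed from the exogenous parents of $V_m$. A variable *publishes* a message by including it in its value. For $i=m,\dots,1$, use fresh exogenous bits as follows.

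- If step $i$ is bidirected, let $\ell_{i-1}$ be a uniform pad taken from an exogenous parent shared by $V_{i-1}$ and $V_i$. The variable $V_i$ publishes $\ell_i\oplus\ell_{i-1}$.
- If step $i$ is directed, $V_{i-1}$ draws a secret key $\ell_{i-1}$ and publishes its public key. The variable $V_i$ publishes an encryption of $\ell_i$ under the key that it reads from $V_{i-1}$.

Each $\ell_i$ is computed from the exogenous parents of $V_i$. We call $\ell_0$ the *opener*.

**Lemma 3.** *The opener and the messages efficiently determine the payload. The messages alone, for any fixed payload, are indistinguishable from those for the zero payload. The second claim remains true if any fixed subset of the messages is overwritten by uniform strings before being read.*

*Proof.* For the first claim, recover $\ell_1,\dots,\ell_m$ in turn.

For the second, replace the plaintext of step $i$ by zeros, in the order $i=1,\dots,m$. When step $i$ is treated, $\ell_{i-1}$ no longer occurs as a plaintext. The message of step $i$ is therefore protected by an otherwise unused pad, by a public key whose secret key is unused, or by a uniform key. ∎

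The next lemma lets a vertex compute on anything in its scope, including values that it cannot read.

Start from efficient mechanisms for $\mathcal G$, whose outputs we call *bases*. Fix a vertex $b$ in a block of $\mathcal T$ with scope $\mathbf D$. A *report* is a term $c\in\mathbf D$ together with a bit position in the base of the variable of $c$ or of one of its parents. In an experiment, the report evaluates to that bit. In the query, it evaluates to that bit of $c$ or of the corresponding argument of $c$.

Let $F$ be a polynomial-size circuit. Its inputs are reports and a string $\kappa$ computed efficiently from the exogenous parents of $b$. Let $W$ be its output bit.

**Lemma 4.** *One can append a string, called its top, to each variable that has a vertex in $\mathcal T$, so that the following hold.*

*(a) In each experiment, $\mathbf V$ is indistinguishable from the output of an efficient simulator that is given the bases and $W$.*

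*(b) An efficient decoder of the query terms returns $W$ on an event $E$ and returns $\bot$ off $E$, up to negligible error. The event $E$ has constant probability and is independent of the bases, the symbols, and $\kappa$.*

*(c) Each top is erased, that is, replaced by a uniform string, by an independent private fair coin.*

*The simulator and decoder do not depend on how $\kappa$ is computed.*

*Proof.* The variable of $b$ garbles $F$ with private noise. It publishes $\widetilde F$ and the labels for $\kappa$.

For each report $j$, with term $c$, take a route in $\mathcal T$ from $c$ to $b$. Build two chains along it, with payloads $\ell_{j,0}$ and $\ell_{j,1}$. The variable of $c$ publishes the opener selected by the bit that it sees.

Each top consists of that variable's messages, a copy of the values of its parents, and the string $0^n$. It is then erased with probability $1/2$. Every message uses only endogenous and exogenous parents, so these are valid mechanisms, even if a route visits two terms of one variable.

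For (a), fix the randomness that determines the bases, $\kappa$, and the erasures. By Lemma 3, the payloads of all unopened chains can be replaced by zeros. What remains can be sampled efficiently from the bases, the erasure coins, $\widetilde F$, and the labels of the actual input. By Fact 1, the last two can be simulated from $W$. The simulator draws the erasure coins itself.

For (b), let $E$ be the event that no top is erased. Every vertex of $\mathcal T$ is a subterm of a query term. The decoder unpacks the copies recursively and checks every field $0^n$. Off $E$, the first erased top that it meets fails this check, except with probability $2^{-n}$. On $E$, it recovers all terms, opens the selected chains, and evaluates $\widetilde F$. ∎

In each construction below, $M_1$ and $M_2$ have the same bases and the same circuit $F$. They differ only in one hard-wired bit of $\kappa$, which tells $F$ the model. By Lemma 4(a), their data are indistinguishable once we show, in each experiment,

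$$(\text{bases},W)^{M_1}\approx(\text{bases},W)^{M_2}.\tag{1}$$

A variable for which we specify no base has a single uniform private bit as its base.

### A.5 Completeness in Theorem 1

Let $\mathbf B$ be a failing block with scope $\mathbf D$, and fix $b\in\mathbf B$.

**Case 1: $\mathbf D$ is not single-world.** Let $X$ be a topologically first variable with two distinct terms $t,t'$ among the members of $\mathbf D$ and their arguments. Non-symbol arguments of members of $\mathbf D$ lie in $\mathbf D$. If neither $t$ nor $t'$ were a symbol, they would differ in an argument, contradicting the choice of $X$. So we may assume that $t$ is a symbol.

Let every base be one uniform private bit. Take two reports of the base of $X$, one through $t$ and one through $t'$. In $M_1$, let $W$ be their exclusive or. In $M_2$, let $W=0$.

In every experiment the two reports are the same bit, so (1) holds with equality. In the query they are independent uniform bits. The probability that the decoder returns $1$ therefore differs by $P(E)/2$, up to a negligible amount. By Lemma 4(c), every variable resets with probability at least $1/2$.

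**Case 2: $\mathbf D$ is single-world and condition 2 fails.** Let $\mathbf Z_1,\dots,\mathbf Z_r$ be the experiments disjoint from $\mathbf D$, where $r$ may be zero. For each $j$, there is a directed path

$$a_0\to a_1\to\dots\to a_m\quad\text{in }\mathcal G-\mathbf Z_j,\qquad a_m\in\mathbf X_{\mathbf D},$$

such that $a_0$ shares an exogenous parent with some $b_j\in\mathbf B$. Take a uniform exponent $s_j$ from fresh bits of that parent. The bases have two kinds of fields.

*Tokens.* Each vertex on path $j$ has a field holding a pair of group elements. The vertex $a_0$ computes $(u,u^{s_j})$ for a uniform $u$. Each later vertex reads the pair $(u,v)$ of its predecessor and computes $(u^\rho,v^\rho)$ for a fresh uniform $\rho$. Each vertex independently keeps its pair with probability $2^{-1/(m+1)}$, and otherwise outputs a uniform pair.

*Plain fields.* For each $j$, build a chain with payload $s_j$ along a route from $b$ to $b_j$ inside $\mathbf B$. Each variable of $\mathbf D$ has one plain field, holding $0^n$ and its messages from these chains. This field is independently erased with probability $1/2$.

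The circuit $F$ receives reports of all plain fields. It also receives reports of the last pair of each path, made by a child of $a_m$ in $\mathbf D$. The string $\kappa$ contains the openers of the $r$ chains and a private fair bit $R$.

In $M_2$, the circuit outputs $R$. In $M_1$, it outputs $R$ unless all plain fields begin with $0^n$. If they do, it recovers each $s_j$. It sets $\varphi_j=1$ if the last pair $(u,v)$ of path $j$ satisfies $v=u^{s_j}$, and $\varphi_j=0$ otherwise. It then outputs $\varphi_1\oplus\dots\oplus\varphi_r$.

Each variable has constantly many fields, and each field is uniform with constant probability, independently of the others. So every variable resets with constant probability.

*The data agree.* In an experiment that meets $\mathbf D$, some plain field is uniform. Then $W=R$ in both models, except with negligible probability, and (1) follows.

Now consider the experiment $\mathbf Z_j$. Let $H$ be the event that no plain field is erased. Let $\psi_l$ indicate that no vertex on path $l$ discards its pair or is intervened on. A uniform pair almost never satisfies $v=u^{s_l}$, and nonzero powers preserve whether it does. So, up to negligible probability, $M_1$ has $W=\psi_1\oplus\dots\oplus\psi_r$ on $H$ and $W=R$ off $H$.

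We may use this as the definition of $W$ in $M_1$. In both models, $W$ then depends only on $R$ and the coins that erase or discard fields. Fix $R$ and those coins.

By Lemma 3, replace the payloads $s_l$ by zeros. Each $s_l$ now occurs only in the first pair of its path, and that pair is uniform up to negligible error. For a uniform pair $(u,v)$, DDH makes $(u,v,u^\rho,v^\rho)$ indistinguishable from uniform. Moving along each path, we can thus replace every pair by an independent uniform one.

After these replacements, the bases are independent of $R$ and of all the $\psi_l$. Path $j$ avoids $\mathbf Z_j$, so $\psi_j$ is a fair bit. It is independent of $H$ and of the other $\psi_l$. In both models, $W$ is therefore a fair bit independent of the bases. This proves (1).

*The queries differ.* In the query, each $a_m$ is read as a symbol, so its pair is uniform. On $H$, every $\varphi_j$ is $0$ except with negligible probability. The probability that the decoder returns $1$ thus differs by $P(E)P(H)/2$, up to a negligible amount. This is a positive constant. ∎

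### A.6 Completeness in Theorem 2

Let $\mathbf B$ be a handshake with scope $\mathbf D$. Using disjoint exogenous bits, choose:

- by (H3), a uniform exponent $\alpha$ shared by some $o\in\mathbf O$ and some $a\in\mathbf D$;
- by (H2), a uniform exponent $\beta$ shared by some $b\in\mathbf B$ and some $a'\in\mathbf A$.

The base of $a$ contains $g^\alpha$. If $a'\ne X$, the base of $a'$ contains $g^\beta$.

Build a chain with payload $\alpha$ along a shortest route from $X$ to $o$ in $\mathcal G[\mathbf A]$, and put its messages in the bases. The treatment has no child in $\mathbf A$. The first step of this route, if there is one, is therefore bidirected, and $X$ publishes nothing.

Every variable of $\mathbf A\setminus\{X\}$ also copies the bases of its parents. The mechanism of $X$ thus has access to $g^\beta$, to all messages of the chain, and to the opener. It computes $K=\mathrm{bit}(g^{\alpha\beta})$ and outputs $K$ followed by $k-1$ uniform bits. It resets with probability $1/2$. Its first bit is then $X^{(1)}=K\oplus N$, with $N\sim\mathrm{Bernoulli}(1/4)$.

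Apply Lemma 4 at $b$. The treatment has no vertex in $\mathcal T$, so it receives no top and keeps its $k$ bits. The variable $a$ reports $g^\alpha$. By (H1), a child of $X$ in $\mathbf D$ reports $X^{(1)}$. The string $\kappa$ contains $\beta$ and a private $N'\sim\mathrm{Bernoulli}(1/4)$. Set

$$M_1:\ W=\mathrm{bit}\big((g^\alpha)^\beta\big)=K,\qquad\qquad M_2:\ W=X^{(1)}\oplus N'.$$

*The data agree.* The values of $X$ and $W$ do not depend on the fresh bits of the chain. By Lemma 3, we can replace its payload by zeros while keeping those values. The bases and $W$ can then be sampled efficiently from $(g^\alpha,g^\beta,X,W)$. By DDH, replace $K$ by a fresh fair bit.

In both models, $X$ is now uniform and $W\oplus X^{(1)}$ is an independent $\mathrm{Bernoulli}(1/4)$ bit. This pair is independent of $(g^\alpha,g^\beta)$, which proves (1).

*The queries differ.* In the query, $W$ equals the first bit of the symbol $x$ with probability $1/2$ in $M_1$ and $3/4$ in $M_2$. The decoder gives advantage $P(E)/4$, up to a negligible amount.

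Finally, suppose $k=1$ and $\mathbf Y=\{Y\}$. By (H1), $Y$ is a descendant of $X$. It has no child in $\mathbf T\cup\mathbf A$, so no mechanism reads it. Replace its value by the indicator that the decoder returns $1$. The data remain indistinguishable. The average treatment effects are $0$ and $P(E)/2$, up to negligible amounts. ∎

### A.7 Proof of Corollary 1

We first show that some $c$ has the following property for all $n\ge2$. If two $n$-bounded NCMs are within $n^{-c}$ in $d_{n^c}$ on all data distributions, then they are within $1/n$ in $d_n$ on the query.

Suppose not, and choose a violating size $n_c$ and a violating pair for each integer $c$.

- If the $n_c$ are unbounded, pass to a strictly increasing subsequence. Place each pair at its index $n_c$, and use identical models at all other indices. This gives efficient models with indistinguishable data and distinguishable queries.
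- If the $n_c$ are bounded, there are finitely many pairs, so one pair occurs for infinitely many $c$. Its data distributions are equal and its query distributions differ. Use it at every index.

Both cases contradict adversarial identifiability.

There are $2^{O(n^c\log n)}$ circuits of size $n^c$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every empirical distribution is within $n^{-c}/2$ of the true one in $d_{n^c}$. On this event $M^*$ is fitted, and every fitted NCM is within $n^{-c}$ of $M^*$ on the data. The property above completes the proof. ∎

## B Connection to Related Works

**Neural identification.** Xia et al. (2022) and Rahman & Kocaoglu (2024) train adversarially and prove correctness under exact equality of distributions. The latter also merge cyclically dependent c-components to obtain a training order, which resembles our blocks. Bynum et al. (2026) define computational identifiability as the success of a search for an estimator under a prior. That is a different notion from Def. 3.

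**Symbolic identification.** Our query graph is a form of the counterfactual graph of Shpitser & Pearl (2007). The single-world condition parallels the consistency condition of Correa et al. (2021). They impose it on c-components, and we need it on whole scopes.

**Limits of bounded tests.** Arora et al. (2017) and Chen et al. (2022) show that fooling a discriminator need not mean learning the distribution. The latter use pseudorandom generators. Robins & Ritov (1997) show that adjustment can fail in high dimensions when the nuisance functions are unknown and unrestricted. Our counterexamples persist when the discriminator knows both candidate models.

**Weighting.** Placing inverse propensity weights among the tests, as in A.3, is the idea behind universal adaptability (Kim et al., 2022; Kern et al., 2024). Our addition is a graphical condition under which suitable weights are efficiently computable.

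**Cryptography.** Example 1 uses the protocol of Diffie & Hellman (1976). Haitner et al. (2020) study how the outputs of two parties can look dependent although they are independent given the transcript. Lemma 4 draws on private simultaneous messages (Feige et al., 1994) and on releasing garbled labels by revealing keys (as in Döttling & Garg, 2017). The tokens of A.5 are the incomparable public keys of Waters et al. (2003).

## C Frequently Asked Questions

**Q1. Do these results contradict Xia et al. (2022)?**

No. Their theorems assume an exact fit. If all dimensions are fixed, an efficient discriminator can inspect every cell of the joint distribution, and the counterexamples disappear.

**Q2. Is every failure computational?**

No. The failure in Example 1 is, since an unbounded observer can compute $K$ and adjust for it. Other failures come from dimension alone. For instance, a high-dimensional mediator can record the treatment, so that $Y_{x',W_x}$ evaluates $Y$ on inputs that almost never occur in the data. The criteria account for both sources.

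**Q3. What is not proved here?**

Completeness is conditional on DDH and concerns the worst case over models. Thm. 2 assumes overlap only for the treatment. When several separate variables are known to be low-dimensional, Thm. 1 remains sufficient, but we do not have a necessary and sufficient condition. Corol. 1 assumes that the truth is a small NCM, and it does not bound the time needed to find a fitted model.
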